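\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\LARGE Recurrent neural chemical reaction networks with\\[2pt]
random errors in the rate coefficients:\\[5pt]
sharp single-layer bounds and a depth separation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent
{\bf Keywords}: Chemical Reaction Networks; \; Artificial Neural Networks; \; Robustness; \; Lower Bounds

\bigskip
\noindent
{\bf Abstract}:
Recurrent neural chemical reaction networks (RNCRNs) can approximate arbitrary dynamics when their rate coefficients are set exactly. We ask how many chemical perceptrons they need when each coefficient carries an independent random relative error. The size of the errors, the concentration range and the required probability of success are held fixed. For log-normal errors, we prove that a non-trivial single-layer RNCRN with one executive species and $M$ perceptrons has on average $O(\log M/\log\log M)$ equilibria in that range, however it is trained and at every perceptron speed. The bound is attained, so $n$ stable equilibria cost $n^{\Theta(n)}$ perceptrons, compared with $O(n)$ for exact coefficients. Two layers can place $n$ stable equilibria in prescribed, geometrically spaced intervals with $O(n^2)$ perceptrons. This is optimal among all depths if the success probability exceeds $1/2$. We also study the worst-case cost of matching a Lipschitz vector field in $N$ variables, to within $\varepsilon$, by the quasi-static vector field of an RNCRN. One layer needs $\Theta(\varepsilon^{-(3N+5)})$ perceptrons under uniform errors and $\exp\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$ under log-normal errors. With two layers, $O(\varepsilon^{-(N+3)})$ perceptrons suffice in both cases.

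\section{Introduction}
A chemical reaction network is designed with one set of rate coefficients and runs with another. In DNA strand displacement, for example, rates can depend exponentially on binding energies~\cite{ZW}, so a modest error in an energy becomes a substantial relative error in a rate. The cost of a chemical design should therefore include the redundancy needed to survive such errors.

Dack, Qureshi, Ouldridge and Plesa~\cite{Dack} introduced the \emph{recurrent neural chemical reaction network} (RNCRN), in which fast chemical perceptrons~\cite{AJD} steer a set of executive species; see also~\cite{Dack2}. They proved that one layer of perceptrons with exact coefficients can approximate any Lipschitz vector field. Their simulations suggest that $n+1$ perceptrons give $n$ stable equilibria. They also tested an oscillator numerically under independent random errors in its coefficients. Two questions were left for future work: how RNCRNs respond to such errors in general, and whether additional layers offer enough to justify building them.

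In this paper, we show that the two questions are closely linked. Single-layer RNCRNs remain universal under uniform or log-normal errors of fixed size, but at a high price. We determine its order for uniform errors, and the order of its logarithm for log-normal errors. The lower bounds hold for all choices of the intended coefficients, and hence for all training methods, including the noisy training of~\cite{Dack}. Under log-normal errors, a second layer reduces the price of multi-stability from super-exponential to quadratic.

Reliable computation by redundancy goes back to von Neumann~\cite{vN}. The closest results that we know concern dropout networks, whose edges or nodes are deleted at random. Foong et al.~\cite{Foong} found qualitative differences between one and two hidden layers in the output variances of dropout and Gaussian networks. Manita et al.~\cite{Manita} proved universality by matching the target in expectation and averaging independent copies, and also used a layer that copies the input. Our constructions use both ideas. Yao~\cite{Yao} obtained Sobolev rates for deep dropout networks. Dropout leaves a neuron intact with positive probability, whereas a continuous error moves every threshold. This leads to a deconvolution problem, and our two error laws behave like the ordinary smooth and supersmooth cases in statistics~\cite{Fan}. For exact coefficients, approximation rates are given in~\cite{YZ,MSX}, and a linear bound on the zeros of sums of square roots of quadratics, which are the functions arising here, is given in~\cite{BKLNZ}. The classical depth separations~\cite{ES,Tel} let the dimension or the depth grow. Ours holds between one and two layers in a single variable.

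Section~\ref{sec:background} specifies the networks and the errors. Section~\ref{sec:results} presents the main results, which are stated formally and proved in Appendices~\ref{app:zeros} and~\ref{app:rates}. Section~\ref{sec:examples} applies them to multi-stability, oscillations and chaos, with further proofs in Appendix~\ref{app:multi}. Section~\ref{sec:discussion} describes what remains open.

\section{Background theory}\label{sec:background}

\subsection{Recurrent neural chemical reaction networks (RNCRNs)}
A single-layer RNCRN has executive concentrations $\mathbf{x}=(x_1,\ldots,x_N)$ and perceptron concentrations $y_1,\ldots,y_M$. They obey the mass-action equations
\begin{align}
\frac{\dd x_i}{\dd t}=\hat\beta_i+x_i\sum_{j}\hat\alpha_{i,j}y_j,
\qquad
\mu\frac{\dd y_j}{\dd t}=\hat\gamma_j+\hat u_jy_j-\hat\kappa_jy_j^2,
\qquad
\hat u_j=\hat\theta_j+\sum_{i}\hat\omega_{j,i}x_i .
\label{eq:full}
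\end{align}
Hats mark the coefficients that are actually realized, and $\mu>0$ sets the perceptron speed. In a multi-layer RNCRN~\cite[Appendix A.2]{Dack}, each later layer takes the preceding one as its input in place of $\mathbf{x}$, and only the last layer acts on the executive species. We always count the total number of perceptrons.

\textbf{Reduced vector field}. For a fixed input, a perceptron has the unique non-negative equilibrium
\begin{align}
y_j^*=\frac{\sigma_{\hat\gamma_j\hat\kappa_j}(\hat u_j)}{\hat\kappa_j},
\qquad
\sigma_\gamma(u)=\frac{u+\sqrt{u^2+4\gamma}}{2}.
\label{eq:sigma}
\end{align}
The function $\sigma_\gamma$ is positive, increasing, convex and analytic. Substituting~(\ref{eq:sigma}), layer by layer, gives the quasi-static or \emph{reduced} vector field
\[
\hat g_i(\mathbf{x})=\hat\beta_i+x_i\sum_j\hat\alpha_{i,j}y_j^*(\mathbf{x}).
\]
It governs the dynamics as $\mu\to0$. For every $\mu$, its zeros correspond exactly to the non-negative equilibria of the full system.

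\subsection{Errors in the rate coefficients}
The designer chooses \emph{nominal} coefficients $\beta_i\ge0$ and $\alpha_{i,j},\theta_j,\omega_{j,i}\in\R$, with no restriction on their size. The nominal $\gamma_j$ equal any fixed $\gamma>0$, and the nominal $\kappa_j$ equal $1$. Each realized coefficient is its nominal value times an independent copy of a positive random variable $\xi$, drawn once. We consider two laws:
\begin{itemize}
\item \textbf{Uniform errors}: $\xi$ is uniform on $[1-\eta,1+\eta]$, where $0<\eta<1$.
\item \textbf{Log-normal errors}: $\log\xi$ is normal with mean $-\eta^2/2$ and variance $\eta^2>0$.
\end{itemize}
The first law is that of~\cite[Appendix D.1]{Dack}, where all the $\hat\gamma_j$ share one error. Our proofs apply whether these particular errors are shared or independent. The second law models normally distributed errors in activation energies.

Throughout, we fix a box $\K=\prod_i[a_i,b_i]$ with $0<a_i<b_i$, a success probability $p\in(0,1)$ and an integer $s\ge1$. The class $\mathcal F_s$ consists of the vector fields on $\K$ whose weak partial derivatives of orders $0,\ldots,s$ are bounded by $1$. Thus $s=1$ is the Lipschitz case. Positive constants $c,C$ may change from line to line and, unless stated otherwise, depend only on $N,\K,p,s,\eta$. We write $A\asymp B$ for $cB\le A\le CB$, and $|\cdot|$ for the Euclidean norm.

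\section{RNCRNs with imprecise rate coefficients}\label{sec:results}

\textbf{Main result: Few equilibria}. Let $N=1$ and let the errors be log-normal. For every single-layer RNCRN with at most $M$ perceptrons, where $M\ge16$, and with $\beta_1,\alpha_{1,j}$ not all zero, we prove that
\begin{align}
\E\,\#\{\text{equilibria with }x_1\in\K\}\le C\,\frac{\log M}{\log\log M}.
\label{eq:main}
\end{align}
This is Theorem~\ref{thm:zeros}. It holds for every $\mu$, and its order is attained.

The reason is that an error in a weight shifts the perceptron along the $\log x_1$-axis. The mean response is therefore a Gaussian convolution, which resembles a polynomial of degree $O(\log M/\log\log M)$ up to the size of the fluctuations. The difficulty is that the nominal weights are arbitrary. A rarely active perceptron may dominate the mean, and the size of the fluctuations may vary enormously across $\K$. We handle this by truncating at many levels on short intervals, and then joining the intervals with Rolle's theorem.

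\textbf{Main result: Cost of universal approximation}. Let $M_L(\varepsilon)$ be the least $M$ such that every $f\in\mathcal F_s$ admits an $L$-layer RNCRN with at most $M$ perceptrons and
\begin{align}
\PP\Big(\max_{i}\max_{\mathbf{x}\in\K}|\hat g_i(\mathbf{x})-f_i(\mathbf{x})|\le\varepsilon\Big)\ge p .
\label{eq:success}
\end{align}
This is the quasi-static approximation of~\cite[Theorem A.1(i)]{Dack}, now required of the realized network. Theorem~\ref{thm:rates} shows that, as $\varepsilon\to0$,
\begin{align*}
M_1(\varepsilon)&\asymp\varepsilon^{-\max\{2,\,(3N+5)/s\}} &&\text{for uniform errors},\\
\log M_1(\varepsilon)&\asymp\varepsilon^{-1/s}\log(1/\varepsilon) &&\text{for log-normal errors},\\
M_2(\varepsilon)&\le C\varepsilon^{-\max\{2,\,(N+3)/s\}} &&\text{for either law}.
\end{align*}
A single layer must undo the blurring of its thresholds by cancellation between large terms, which amplifies the errors in the output weights. With two layers, the first can supply many copies of the input. Each second-layer perceptron then averages many independent errors before applying its non-linearity.

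\section{Examples}\label{sec:examples}

\subsection{Multi-stability}
The multi-stable target of~\cite{Dack} is $\dd x_1/\dd t=\sin x_1$, which has $n$ stable equilibria in $[1,2\pi n]$. A reduced vector field within $1/2$ of it has at least $n-1$ zeros in $[\pi n,2\pi n]$. The constant in~(\ref{eq:main}) depends on the interval only through the ratio of its end-points. Under log-normal errors, a single layer therefore needs at least $n^{cn}$ perceptrons to reach this accuracy with probability $p$, for large $n$.

Now divide a fixed interval $\K$ into $2n-1$ parts of equal logarithmic length. Require the reduced vector field to point into every other part at both ends, so that each of these $n$ parts contains a stable equilibrium. With exact coefficients, piecewise-linear interpolation achieves this with $O(n)$ perceptrons. Table~\ref{tab} compares this with Theorem~\ref{thm:multi}.

\begin{table}[ht]
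\centering
\caption{Numbers of perceptrons. The entry $O(\varepsilon^{-N})$ follows from~\cite{YZ,MSX}. The lower bound in $\Theta(n^2)$ assumes $p>1/2$ and holds at every depth.}
\label{tab}
\smallskip
\begin{tabular}{l|c|c}
\hline\hline
& $n$ prescribed stable equilibria & Lipschitz target, tolerance $\varepsilon$\\
\hline
Exact, one layer & $O(n)$ & $O(\varepsilon^{-N})$\\
Log-normal, one layer & $n^{\Theta(n)}$ & $\exp\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$\\
Log-normal, two layers & $\Theta(n^2)$ & $O(\varepsilon^{-(N+3)})$\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Oscillations and chaos}
The oscillatory and chaotic targets of~\cite{Dack} are analytic on their boxes, and a fixed analytic target is much cheaper than the worst case. With constants depending on the target, the optimal number of perceptrons is $\Theta(\varepsilon^{-2})$ for one layer under uniform errors, and for two layers under either law. For one layer under log-normal errors, $\varepsilon^{-C\log\log(1/\varepsilon)}$ perceptrons suffice. See the remarks at the end of Appendix~\ref{app:rates}.

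\section{Discussion}\label{sec:discussion}
Under independent errors of fixed size, a second layer can achieve what no training of a single layer of comparable size can. For log-normal errors the separation remains super-exponential in $n$ if one counts reactions, since their number is at most quadratic in the number of species. The shape of the error law also matters. Uniform errors retain enough high-frequency content to give polynomial bounds, so tests with uniform errors can greatly understate the cost under log-normal ones.

The results have several limits. They are asymptotic for fixed $\eta$ and $\K$, so they do not conflict with the small robust networks found in~\cite{Dack}. The lower bounds on $M_L(\varepsilon)$ concern the reduced vector field, and we claim no such bound for trajectories at finite $\mu$. The bound~(\ref{eq:main}) has no such restriction. Our constructions may use widely separated rate coefficients. Finally, we have not determined the order of $M_2(\varepsilon)$ for $s<(N+3)/2$, or the sharp analogue of~(\ref{eq:main}) for uniform errors.

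\appendix

\section{Appendix: Equilibria of single-layer RNCRNs}\label{app:zeros}

\begin{theorem}[\textbf{Expected number of equilibria}]\label{thm:zeros}
Let $N=1$, $\K=[a,b]$ and $M\ge16$, and let the errors be log-normal. Consider a single-layer RNCRN with at most $M$ perceptrons in which $\beta_1,\alpha_{1,j}$ are not all zero. For every $\mu>0$, the expected number of non-negative equilibria of~$(\ref{eq:full})$ with $x_1\in\K$ is at most $C\log M/\log\log M$, where $C$ depends only on $\eta$ and $b/a$. The same holds if the $\hat\theta_j$ have arbitrary laws, provided they are independent of each other and of the remaining errors.
\end{theorem}

We first average over the errors in the output weights. Write $\Lambda_r(m)=r/(r^2+m^2)$.

\begin{lemma}\label{lem:density}
Let $\boldsymbol\xi$ be a vector of independent, identically distributed, non-degenerate log-normal variables with mean $1$. For deterministic vectors $\mathbf a,\mathbf z$ and $0<\delta\le\rho=|\mathbf z|$,
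\[
\delta^{-1}\E\big[|\mathbf a\cdot\boldsymbol\xi|;\ |\mathbf z\cdot\boldsymbol\xi|\le\delta\big]
\le C\frac{|\mathbf a|}{\rho}+C\Big|\sum_j a_j\Big|\,\Lambda_\rho\Big(\sum_j z_j\Big),
\]
where $C$ depends only on the law of one coordinate.
\end{lemma}

\begin{proof}
Put $\mathbf u=\mathbf z/\rho$ and $\tilde\xi_j=\xi_j-1$. The density $\varrho$ of $\tilde{\boldsymbol\xi}$ is a Schwartz function. Let $F=1$ or $F=(\mathbf b\cdot\tilde{\boldsymbol\xi})^2$ with $|\mathbf b|=1$. The integral of $F\varrho$ over any hyperplane $\mathbf u\cdot\tilde{\boldsymbol\xi}=t$ is at most
\[
\int|\partial_{\mathbf u}(F\varrho)|\le\E|\partial_{\mathbf u}F|+(\E F^2)^{1/2}\big(\E(\partial_{\mathbf u}\log\varrho)^2\big)^{1/2}\le C,
\]
because the variables $\partial_j\log\varrho$ are independent and centred, with the same finite variance. The choices $F=1$ and $\mathbf b=\mathbf u$ show that $\mathbf u\cdot\tilde{\boldsymbol\xi}$ has density at most $C/(1+t^2)$. Taking $\mathbf b$ parallel to $\mathbf a$ and using $|y|\le1+y^2$ gives $\E[|\mathbf a\cdot\tilde{\boldsymbol\xi}|;\ \mathbf u\cdot\tilde{\boldsymbol\xi}\in I]\le C|\mathbf a||I|$ for every interval $I$. Apply both bounds to the interval with centre $-\sum_jz_j/\rho$ and radius $\delta/\rho\le1$, and write $\mathbf a\cdot\boldsymbol\xi=\mathbf a\cdot\tilde{\boldsymbol\xi}+\sum_ja_j$.
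\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zeros}]
We count the zeros of $\hat g_1$. Since $M$ is only an upper bound on the number of perceptrons, we may assume it is large. We condition on the $\hat\gamma_j$.

\medskip\noindent\textbf{(a) Normal form}.
Put $\tau=\eta/\sqrt2$, $x_1=e^{\tau v}$ and $h(v)=\hat g_1(x_1)/x_1$. Then $v$ ranges over an interval $J$ of length $\tau^{-1}\log(b/a)$. Split each error into two independent log-normal factors with parameter $\tau$. For perceptron $j$, call one factor of the $\alpha$-error $\xi_j$, and write one factor of the $\omega$-error as $e^{\tau w_j-\tau^2/2}$. For the term $\hat\beta_1/x_1$, call one factor $\xi_j$ and write the other as $e^{-\tau w_j-\tau^2/2}$. After discarding terms that vanish identically,
\[
h(v)=\sum_{j=1}^{M'}\xi_jZ_j(v),\qquad Z_j(v)=z_j(v+w_j),\qquad M'\le M+1 .
\]
Here the $\xi_j$, the standard normal variables $w_j$ and the random functions $z_j$ are all independent. Each $z_j$ is analytic and nowhere zero. Moreover, $|z_j(v)|$ is monotone, and convex as a function of $e^{\tau v}$. If $M'=1$ there are no zeros, so assume $M'\ge2$.

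Put $W=4\sqrt{\log M}$ and $Z_j^+(v)=\max_\pm|Z_j(v\pm1/W)|$. Monotonicity and convexity give
\begin{align}
|Z_j|\le Z_j^+,\qquad |Z_j'|\le CWZ_j^+ .
\label{eq:convex}
\end{align}
The normal density $\varphi$ satisfies $\varphi(w)\le e^{W|t|+t^2/2}\varphi(w+t)$ for $|w|\le W$, and $\PP(|w_j|>W)\le2M^{-8}$. Hence, for every measurable $F:\R\to[0,1]$,
\begin{align}
\E F(Z_j(v+t))\le e^{W|t|+t^2/2}\,\E F(Z_j(v))+2M^{-8}.
\label{eq:shift}
\end{align}

\medskip\noindent\textbf{(b) Windows and thresholds}.
For $T>0$, let $[z]_T$ be the point of $[-T,T]$ nearest to $z$, and define
\[
U_T(v)=\sum_j\min\{Z_j(v)^2/T^2,1\},\qquad V_T(v)=\E U_T(v),\qquad m_T(v)=\sum_j\E[Z_j(v)]_T .
\]
Divide $J$ into at most $CW$ closed intervals $I$ of length at most $1/W$, called windows, and choose $v_I\in I$. As $T$ runs from $0$ to $\infty$, $V_T(v_I)$ decreases continuously from $M'$ to $0$. Put $k_*=\min\{M',\lceil W^3\rceil\}$. For each window, choose thresholds
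\[
\infty=T_0>T_1>\cdots>T_{k_*}=0,\qquad V_{T_k}(v_I)=k\quad\text{for }1\le k<k_* .
\]
For $v\in I$ and $1\le k<k_*$, inequality~(\ref{eq:shift}) gives
\begin{align}
ck\le V_{T_k}(v)\le\sum_j\E\min\{Z_j^+(v)^2/T_k^2,1\}\le Ck .
\label{eq:V}
\end{align}
Let $T_*$ be the smallest positive threshold over all windows. Then $V_{T_*}(v_I)\le W^3$ for some $I$. By~(\ref{eq:shift}), $V_{T_*}(v)\le e^{CW}$ for all $v$ within distance $1$ of $J$.

\medskip\noindent\textbf{(c) Oscillation of the truncated means}.
We claim that there are numbers $n_I\ge1$ such that
\begin{align}
\sum_In_I\le\frac{CW^2}{\log W},\qquad
\int_I|m_T'|\,\Lambda_r(m_T)\,\dd v\le Cn_I\quad\text{whenever }r\ge T\ge T_* .
\label{eq:osc}
\end{align}
Each $m_T$ is the convolution of a bounded function with $\varphi$, and so is entire. Since $|\varphi(w+\mathrm iy)|=e^{y^2/2}\varphi(w)$,
\[
|m_{T_*}(v+\mathrm iy)|\le M'T_*e^{y^2/2},\qquad
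|(m_T-m_{T_*})(v+\mathrm iy)|\le Te^{y^2/2}V_{T_*}(v).
\]
Apply Cauchy's estimates on a disc of radius $W$ centred in $J$. The Taylor polynomial $P$ of $m_{T_*}$ of degree $D$ has error at most $T_*e^{CW^2}(C/W)^D$ in $C^1(J)$. Similarly, using the unit disc at $v_I$, the Taylor polynomial $P_{I,T}$ of $m_T-m_{T_*}$ of degree $d$ has error at most $Te^{CW}(C/W)^d$ in $C^1(I)$. We may thus fix $D\le CW^2/\log W$ and $d\le CW/\log W$ so that $Q=P+P_{I,T}$ satisfies $|m_T-Q|\le T$ and $|m_T'-Q'|\le T$ on $I$.

The polynomial $Q^{(d+1)}=P^{(d+1)}$ depends on neither $I$ nor $T$. Let $n_I$ be $d+1$ plus its number of zeros in $I$, or just $d+1$ if it vanishes identically. Then $\sum_In_I\le CW(d+1)+2D$. By Rolle's theorem, $Q$ has at most $n_I$ intervals of monotonicity in $I$, so $\int_I|Q'|\Lambda_r(Q)\,\dd v\le\pi n_I$. Finally, $\Lambda_r(m_T)\le3\Lambda_r(Q)$ and $T\Lambda_r\le1$. This proves~(\ref{eq:osc}).

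\medskip\noindent\textbf{(d) Counting zeros}.
For $v\in I$, put $\rho=(\sum_jZ_j(v)^2)^{1/2}$. The events $E_k=\{T_k<\rho\le T_{k-1}\}$, $1\le k\le k_*$, partition the probability space. The event $E_k$ is contained in
\[
E_k^j=\Big\{\sum_{l\ne j}Z_l(v)^2\le T_{k-1}^2\Big\},
\]
which is independent of the $j$th term. For a sum $U$ of independent $[0,1]$-valued variables, the inequality $e^{-u}\le1-u/2$ on $[0,1]$ gives
\begin{align}
\PP(U\le1)\le e\,\E e^{-U}\le e^{1-\E U/2}.
\label{eq:lowtail}
\end{align}
Together with~(\ref{eq:V}), this yields $\PP(E_k)\le\PP(E_k^j)\le Ce^{-ck}$.

Almost surely, $h$ is analytic and not identically zero. As in Kac's formula~\cite{Kac}, each zero contributes at least $\delta$ to $\int_J|h'|\one_{\{|h|\le\delta\}}\dd v$ for small $\delta$. By Fatou's lemma and~(\ref{eq:osc}), the theorem follows if we show that, for $0<\delta\le T_*$,
\begin{align}
\delta^{-1}\int_I\E\big[|h'|;\ |h|\le\delta,\ E_k\big]\dd v\le Ce^{-ck}n_I .
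\label{eq:goal}
\end{align}
Fix $I$ and $k$, and write $T=T_k$. Call the term $j$ \emph{large} at $v$ if $Z_j^+(v)>T$, and \emph{small} otherwise. We split $h'=\sum_j\xi_jZ_j'$ accordingly.

\medskip\noindent\textbf{(e) Large terms}.
Given $z_j$, the set $H_j$ of values of $w_j$ for which $j$ is large is empty, a half-line or $\R$. Put $\pi_j=\E\sup_{H_j}\varphi$, with $\sup_\varnothing\varphi=0$. The Mills bound $\varphi(t)\le(1+t)\PP(w_j>t)$ for $t\ge0$ gives
\[
\pi_j\le CW\,\PP(Z_j^+>T)+M^{-8}.
\]
Thus $\sum_j\pi_j\le CWk$ for $k<k_*$, and $\sum_j\pi_j\le M'$ always.

Condition on everything except $w_j$. Then $h(v)$ is monotone in $w_j$, with derivative $\xi_jZ_j'$, so $\int|\xi_jZ_j'|\one_{\{|h|\le\delta\}}\dd w_j\le2\delta$. Therefore
\[
\delta^{-1}\sum_j\E\big[|\xi_jZ_j'|;\ j\text{ large},\ |h|\le\delta,\ E_k\big]\le2\sum_j\pi_j\PP(E_k^j)\le CWe^{-ck}.
\]
For $k=k_*$, the factor $M'$ is absorbed by decreasing $c$, since either $k_*=M'$ or $k_*\ge W^3$. As $|I|\le1/W$, the large terms satisfy~(\ref{eq:goal}). For $k=k_*$ all terms are large, so from now on $k<k_*$.

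\medskip\noindent\textbf{(f) Small terms}.
Put $a_j=Z_j'\one_{\{j\text{ small}\}}$, $S=\sum_jZ_j$ and $\Delta=\sum_ja_j-m_T'$. Apply Lemma~\ref{lem:density} conditionally on all $z_j,w_j$. The small terms contribute to the integrand of~(\ref{eq:goal}), including the factor $\delta^{-1}$, at most
\begin{align}
\frac CT\,\E\big[|\mathbf a|+|\Delta|;\ E_k\big]+C|m_T'|\,\E\big[\Lambda_\rho(S);\ E_k\big].
\label{eq:small}
\end{align}
By~(\ref{eq:convex}), (\ref{eq:V}) and independence, $\operatorname{Var}\Delta\le\E|\mathbf a|^2\le CW^2T^2k$. Also $m_T'=\sum_j\E[Z_j';\ |Z_j|\le T]$ and $\int|z_j'|\one_{\{|z_j|\le T\}}\le T$, so
\[
|\E\Delta|\le\sum_j\E\big[|Z_j'|;\ |Z_j|\le T<Z_j^+\big]\le T\sum_j\pi_j\le CWTk .
\]
By the Cauchy--Schwarz inequality, the first term of~(\ref{eq:small}) is at most $CWe^{-ck}$, as required.

For the second term, write $m=m_T(v)$ and put
\[
Z^*=\max\{T,\max_j|Z_j|\},\qquad
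\Gamma=1+U_T+T^{-1}\Big|\sum_j\big([Z_j]_T-\E[Z_j]_T\big)\Big| .
\]
On $E_k$ we have $Z^*\le\rho\le\Gamma Z^*$ and $|S-m|\le\Gamma Z^*$. Hence $(Z^*)^2+m^2\le3\Gamma^2(\rho^2+S^2)$, and
\[
\Lambda_\rho(S)\le3\Gamma^3\Lambda_{Z^*}(m)\le3\Gamma^3\Big(\Lambda_T(m)+\sum_j\Lambda_{|Z_j|}(m)\one_{\{|Z_j|>T\}}\Big).
\]
Bernstein's inequality and~(\ref{eq:V}) give $\E\Gamma^6\le Ck^6$. Deleting the $j$th summands changes $\Gamma$ by at most $3$ and makes it independent of $Z_j$. Using this, $E_k\subset E_k^j$ and the Cauchy--Schwarz inequality, we obtain
\[
\E\big[\Lambda_\rho(S);\ E_k\big]\le Ce^{-ck}\Big(\Lambda_T(m)+\sum_j\E\big[\Lambda_{|Z_j(v)|}(m);\ |Z_j(v)|>T\big]\Big).
\]
Since $|m|\le M'T$, we have $\sup_{r\ge T}\Lambda_r(m)\le(T^2+m^2)^{-1/2}\le(M'+1)\Lambda_T(m)$. Thus~(\ref{eq:shift}) lets us replace $Z_j(v)$ by $Z_j(v_I)$, with the additive errors absorbed into $\Lambda_T(m)$. Let $\nu$ be the unit mass at $T$ plus the sum of the laws of the $|Z_j(v_I)|$ restricted to $(T,\infty)$. This measure has mass at most $1+k$ and does not depend on $v$. By~(\ref{eq:osc}), the integral over $I$ of the second term of~(\ref{eq:small}) is at most
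\[
Ce^{-ck}\int\!\!\int_I|m_T'|\,\Lambda_r(m_T)\,\dd v\,\nu(\dd r)\le C(1+k)e^{-ck}n_I .
\]
This proves~(\ref{eq:goal}).
\end{proof}

\section{Appendix: Approximation theorem for imprecise RNCRNs}\label{app:rates}

\begin{theorem}[\textbf{Cost of quasi-static approximation}]\label{thm:rates}
Fix $N,\K,s,p,\eta$, and define $M_L(\varepsilon)$ by~$(\ref{eq:success})$. The following hold for all sufficiently small $\varepsilon$.
\begin{enumerate}
\item[\textbf{\emph{(i)}}] \textbf{One layer, uniform errors}. $M_1(\varepsilon)\asymp\varepsilon^{-\max\{2,(3N+5)/s\}}$.
\item[\textbf{\emph{(ii)}}] \textbf{One layer, log-normal errors}. $\log M_1(\varepsilon)\asymp\varepsilon^{-1/s}\log(1/\varepsilon)$.
\item[\textbf{\emph{(iii)}}] \textbf{More layers, either law}. $M_2(\varepsilon)\le C\varepsilon^{-\max\{2,(N+3)/s\}}$, and $M_L(\varepsilon)\ge c\varepsilon^{-2}$ for every $L$.
\end{enumerate}
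\end{theorem}

Below, products, quotients, logarithms and exponentials of vectors are taken coordinate-wise.

\subsection{Lower bounds}
If independent variables $\xi_j$ have densities bounded by $B$, then $\mathbf z\cdot\boldsymbol\xi$ has density at most $\sqrt2B/|\mathbf z|$~\cite[Theorem 1.2]{RV}. Hence, for either error law, any $\mathbf Z$ independent of $\boldsymbol\xi$, any $t\in\R$ and any $\lambda>0$,
\begin{align}
\PP\big(|\mathbf Z\cdot\boldsymbol\xi-t|\le\varepsilon,\ |\mathbf Z|>\lambda\varepsilon\big)\le C/\lambda .
\label{eq:anti}
\end{align}

\begin{proof}[Proof of the lower bound in (iii)]
Take $f_1\equiv1$ and fix $\mathbf x$. At any depth, $\hat g_1(\mathbf x)=\mathbf Z\cdot\boldsymbol\xi$, where $\boldsymbol\xi$ lists the errors in $\beta_1$ and the $\alpha_{1,j}$, and $\mathbf Z$ is independent of $\boldsymbol\xi$. By~(\ref{eq:success}), (\ref{eq:anti}) and Markov's inequality, some outcome has $\mathbf Z\cdot\boldsymbol\xi\ge1-\varepsilon$, $|\mathbf Z|\le C\varepsilon$ and $|\boldsymbol\xi|^2\le C(M+1)$. Hence $M\ge c\varepsilon^{-2}$.
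\end{proof}

\begin{proof}[Proof of the lower bound in (ii)]
Let $n=\lfloor c\varepsilon^{-1/s}\rfloor$ and $f_1=2\varepsilon\cos(\pi n(x_1-a_1)/(b_1-a_1))$, with the other components zero. Then $f\in\mathcal F_s$. Fix $x_2,\ldots,x_N$ and absorb their contributions into the $\hat\theta_j$. On the event in~(\ref{eq:success}), $\hat g_1$ has at least $n$ zeros in $[a_1,b_1]$. Theorem~\ref{thm:zeros} gives $pn\le C\log M/\log\log M$, so $\log M\ge cn\log n$.
\end{proof}

\begin{proof}[Proof of the lower bound in (i)]
The bound $c\varepsilon^{-2}$ is already proved. Choose a box $\K'$ in the interior of $\K$, and a smooth function $\chi\ge0$, not identically zero, supported in the interior of $\K'$. For large $R$, define
\[
\ell(\mathbf x)=\sum_i\log x_i,\qquad h=c_0R^{-s}\cos(R\ell),\qquad
\langle F\rangle=\int F\chi\, e^{\mathrm iR\ell}\frac{\dd\mathbf x}{x_1\cdots x_N}.
\]
For a small constant $c_0$, the target $f=(x_1h,0,\ldots,0)$ lies in $\mathcal F_s$. By the Riemann--Lebesgue lemma, $|\langle h\rangle|\ge cR^{-s}$. Suppose that a network satisfies~(\ref{eq:success}), and fix values of the $\hat\gamma_j$ for which~(\ref{eq:success}) holds conditionally. Write
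\[
\hat g_1/x_1=\sum_{j=0}^M\xi_jZ_j,\qquad Z_0=\beta_1/x_1,\qquad Z_j=\alpha_{1,j}y_j^* .
\]
Let $\bar u_j$ be the maximum of $\hat u_j$ over $\K'$ and all possible errors, and put $S_j=|\alpha_{1,j}|\sigma_{\hat\gamma_j}(\bar u_j)$. Direct differentiation, using $\sigma_\gamma'=\sigma_\gamma/\sqrt{u^2+4\gamma}$, gives
\begin{align}
|\gamma\,\partial_\gamma\sigma_\gamma|\le\sigma_\gamma,\qquad |u^k\sigma_\gamma^{(k)}(u)|\le C\sigma_\gamma(u)\quad\text{for }0\le k\le3,
\label{eq:symbol}
\end{align}
uniformly in $\gamma$. In particular, $y_j^*\asymp\sigma_{\hat\gamma_j}(\hat u_j)$, so $|Z_j|\le CS_j$ on $\K'$.

\medskip\noindent\textbf{(a) The perceptrons must be weak}.
We first show that each perceptron has a vertex of $\K$ at which $\PP(|Z_j|\ge cS_j)\ge c$. Drop the index $j$. If $|\theta|>C_1|\boldsymbol\omega|$, with $C_1$ a large constant, then $\hat u/\theta\asymp1$ on $\K$ for all errors. Any vertex then works, by~(\ref{eq:symbol}). Otherwise, take the vertex with $x_i=b_i$ if $\omega_i>0$ and $x_i=a_i$ if not. When the errors are within $\delta$ of values attaining $\bar u$, the input at this vertex is at least
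\[
\bar u+c|\boldsymbol\omega|-C\delta(|\theta|+|\boldsymbol\omega|).
\]
For a small constant $\delta$, this is at least $\bar u$, and the event has probability at least $c$.

By~(\ref{eq:anti}), there is a constant $\lambda$ such that, with probability at least $p/2$, the approximation succeeds and $|\mathbf Z|\le\lambda\varepsilon$ at all vertices. Call this event $E$. Apply~(\ref{eq:lowtail}) to $\sum_j\min\{Z_j^2/(\lambda\varepsilon)^2,1\}$ at each vertex, and sum over the vertices. This gives
\[
\sum_{j\ge1}\min\{S_j^2/\varepsilon^2,1\}\le C .
\]
Delete the term $j=0$ and the at most $C$ terms with $S_j>\varepsilon$, and call the remaining sum $h^\circ$. On $E$, every $|Z_j|$ is at most $\lambda\varepsilon$ throughout $\K$, by convexity, so $|h^\circ-h|\le C\varepsilon$. The remaining terms satisfy $\sum S_j^2\le C\varepsilon^2$, so $\operatorname{Var}\langle h^\circ\rangle\le C\varepsilon^2$. Since $\PP(E)\ge p/2$, Chebyshev's inequality gives
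\begin{align}
|\E\langle h^\circ\rangle-\langle h\rangle|\le C\varepsilon .
\label{eq:mean}
\end{align}

\medskip\noindent\textbf{(b) Each perceptron has little high-frequency content}. We claim that
\begin{align}
|\E\langle Z_j\rangle|\le CS_jR^{-(3N+5)/2}.
\label{eq:decay}
\end{align}
Drop the index $j$, condition on $\hat\kappa$, and write $\sigma=\sigma_{\hat\gamma\hat\kappa}$. If $\boldsymbol\omega=0$, then $Z$ is constant in $\mathbf x$, and the claim follows by repeated integration by parts. Otherwise, the identity $\sigma_\gamma(tu)=t\sigma_{\gamma/t^2}(u)$ for $t>0$ lets us assume $|\boldsymbol\omega|=1$. Denote the errors in $\theta$ and $\boldsymbol\omega$ by $\xi_0$ and $\boldsymbol\xi$. Substituting $\mathbf z=\boldsymbol\xi\mathbf x$ gives
\[
\E\langle\sigma(\hat u)\rangle=R^{-N}\int a(\mathbf z)e^{\mathrm iR\ell(\mathbf z)}\Phi(\boldsymbol\omega\cdot\mathbf z)\,\dd\mathbf z,
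\]
where
\[
\Phi(y)=\E\sigma(\theta\xi_0+y),\qquad
a(\mathbf z)=\frac{R^N}{z_1\cdots z_N}\,\E\Big[\chi(\mathbf z/\boldsymbol\xi)\prod_{i=1}^N\xi_i^{-\mathrm iR}\Big].
\]
One integration by parts in each $\xi_i$ shows that $a$ and each of its derivatives are bounded uniformly in $R$. The support of $a$ lies in a fixed box in the interior of the set of all possible $\boldsymbol\xi\mathbf x$ with $\mathbf x\in\K'$. On that box, $y=\boldsymbol\omega\cdot\mathbf z$ ranges over an interval $Y\subset[-C,C]$, and $\theta\xi_0+y\le\bar u-c$ for every possible $\xi_0$.

We have $(\mathbf z\cdot\nabla)e^{\mathrm iR\ell}=\mathrm iRNe^{\mathrm iR\ell}$, and $\mathbf z\cdot\nabla$ acts on functions of $y$ as $y\,\dd/\dd y$. Three integrations by parts therefore give
\[
\E\langle\sigma(\hat u)\rangle=R^{-N-3}\sum_{k=0}^3\int_Yy^k\Phi^{(k)}(y)\Big(\int_{\boldsymbol\omega\cdot\mathbf z=y}a_k\,e^{\mathrm iR\ell}\,\dd S\Big)\dd y,
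\]
where the $a_k$ have the same properties as $a$. The Hessian of $\ell$ is uniformly negative definite on the box. By the stationary-phase estimate for non-degenerate phases~\cite[Chapter VIII]{Stein}, the inner integral is $O(R^{-(N-1)/2})$, uniformly over the compact family of hyperplanes. For $N=1$ this bound is trivial.

It remains to show that $\int_Y|y^k\Phi^{(k)}|\,\dd y\le C\sigma(\bar u)$. This is clear for $k=0$. Where $|y|\ge4|\theta|$, we have $|\theta\xi_0+y|\ge|y|/2$, and~(\ref{eq:symbol}) applies. Where $|y|<4|\theta|$ and $1\le k\le3$, integrating over $\xi_0$ gives
\[
|y\Phi^{(k)}(y)|\le\frac2\eta\sum_\pm\sigma^{(k-1)}\big((1\pm\eta)\theta+y\big).
\]
The functions $\sigma,\sigma',\sigma''$ are positive, and $\sigma'(\bar u-c)\le\sigma(\bar u)/c$ by convexity. The integral of the right-hand side over $Y$ is thus at most $C\sigma(\bar u)$. This proves~(\ref{eq:decay}).

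\medskip\noindent\textbf{(c) Conclusion}.
Choose $R$ so that $R^{-s}$ is a sufficiently large constant times $\varepsilon$. By~(\ref{eq:mean}), (\ref{eq:decay}) and the Cauchy--Schwarz inequality,
\[
\varepsilon\le|\E\langle h^\circ\rangle|\le CR^{-(3N+5)/2}\sqrt M\,\varepsilon .
\]
Hence $M\ge cR^{3N+5}\ge c\varepsilon^{-(3N+5)/s}$.
\end{proof}

\subsection{Upper bounds}\label{app:upper}
\textbf{Reductions}. We take $\beta_i=0$ and treat each function $h=f_i/x_i$ with its own perceptrons. Second-layer biases will be zero. Multiply the first-layer $\theta,\omega$ by $\lambda$ and divide the $\alpha$ by $\lambda$. As $\lambda\to\infty$, the reduced vector field converges uniformly on $\K$, for every realization, to the one with $y_j^*=(\hat u_j)_+/\hat\kappa_j$. We may therefore work with this limit. By Markov's inequality and a rescaling of $\varepsilon$, it suffices to approximate $h$ with expected uniform error $C\varepsilon$. After the nominal output weight is divided by $\E(1/\xi)$, its error combines with $1/\hat\kappa_j$ into a positive factor $\zeta_j$ with mean $1$ and finite moments.

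Let $\mathcal R(A)$ be the set of finite sums $\sum_lc_l(\theta_l+\boldsymbol\omega_l\cdot\mathbf x)_+$ with $\theta_l^2+|\boldsymbol\omega_l|^2\le1$ and $\sum_l|c_l|\le A$. Put $r=(N+3)/2$. By~\cite[Theorem 1]{MSX}, a function $u$ in the Sobolev space $H^r(\R^N)$ lies in the $L^2$-closure of $\mathcal R(C\|u\|_{H^r})$ on the unit ball. This set is equi-Lipschitz, so the convergence is uniform. By dilation, for $\rho\ge1$,
\begin{align}
u\text{ is a uniform limit on }\{|\mathbf x|\le\rho\}\text{ of functions in }\mathcal R(C\rho^r\|u\|_{H^r}).
\label{eq:embed}
\end{align}

The next lemma is Maurey's sampling argument, as used by Barron~\cite{Barron}.

\begin{lemma}\label{lem:sample}
Let $\psi\in\mathcal R(A)$. Suppose that the vectors $(\Xi_{j,0},\boldsymbol\Xi_j)\in(0,\infty)^{N+1}$ have second moments at most $C$, and are independent and identically distributed given a $\sigma$-field $\mathcal G$. Let the factors $\zeta_j$ be independent of these vectors, of $\mathcal G$ and of each other. Then there are deterministic $\alpha_j,\theta_j,\boldsymbol\omega_j$ such that
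\[
\E\max_{\mathbf x\in\K}\Big|\sum_{j=1}^M\alpha_j\zeta_j\big(\theta_j\Xi_{j,0}+\boldsymbol\omega_j\cdot(\boldsymbol\Xi_j\mathbf x)\big)_+-\E\big[\Xi_{1,0}\,\psi(\boldsymbol\Xi_1\mathbf x/\Xi_{1,0})\,\big|\,\mathcal G\big]\Big|\le\frac{CA}{\sqrt M}.
\]
\end{lemma}

\begin{proof}
We may assume $\sum_l|c_l|=A>0$. For each $j$, independently select the $l$th term of $\psi$ with probability $|c_l|/A$, and give it the weight $\operatorname{sign}(c_l)A/M$. Given $\mathcal G$, the summands are independent, and their sum has the stated mean. Put $\mathbf b_j=\zeta_j(\theta_j\Xi_{j,0},\boldsymbol\omega_j\boldsymbol\Xi_j)$. Symmetrization and the contraction principle~\cite[Lemma 6.3 and Theorem 4.12]{LT} bound the expected error by
\[
\frac{4A}M\,\E\max_{\mathbf x\in\K}\Big|\sum_j\epsilon_j\,\mathbf b_j\cdot(1,\mathbf x)\Big|\le\frac{CA}{\sqrt M},
\]
where the $\epsilon_j$ are independent random signs. Some selection does at least as well as the average.
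\end{proof}

Extend $H(\mathbf v)=h(e^{\mathbf v})$ from $\log\K$ to $\R^N$, with support in a fixed ball and derivatives up to order $s$ bounded by $C$. Put $R=\varepsilon^{-1/s}$. Define $H_R$ by multiplying the Fourier transform of $H$ by $\chi(\mathbf k/R)$, where $\chi$ is now smooth and radial, equal to $1$ on the unit ball and zero outside the ball of radius $2$. Taylor's formula and Plancherel's theorem give, for each fixed $t\ge0$,
\begin{align}
\|H-H_R\|_\infty\le C\varepsilon,\qquad\|H_R\|_{H^t}\le CR^{\max\{0,t-s\}}.
\label{eq:moll}
\end{align}
For one layer, we apply Lemma~\ref{lem:sample} with trivial $\mathcal G$ and with $(\Xi_{j,0},\boldsymbol\Xi_j)$ the errors in $(\theta_j,\boldsymbol\omega_j)$. Thus $C(A/\varepsilon)^2$ perceptrons suffice if some $\psi\in\mathcal R(A)$, $A\ge1$, satisfies
\begin{align}
\big|\E[\xi_0\psi(\boldsymbol\xi\mathbf x/\xi_0)]-h(\mathbf x)\big|\le C\varepsilon\quad\text{on }\K .
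\label{eq:deconv}
\end{align}

\begin{proof}[Proof of the upper bound in (i)]
In the variable $\mathbf v=\log\mathbf x$, the averaging in~(\ref{eq:deconv}) is a convolution with Fourier multiplier
\[
q(\mathbf k)=\E\xi^{1-\mathrm i(k_1+\cdots+k_N)}\prod_{i=1}^N\E\xi^{\mathrm ik_i}.
\]
For $\operatorname{Re}z\in\{0,1\}$, the triangle inequality gives
\[
|\E\xi^z|=\frac{|(1+\eta)^{z+1}-(1-\eta)^{z+1}|}{2\eta|z+1|}\ge\frac1{|z+1|}.
\]
Hence $|q(\mathbf k)|\ge c(1+|\mathbf k|)^{-N-1}$. Dividing the Fourier transform of $H_R$ by $q$ gives a real Schwartz function $\tilde H$ whose average is $H_R$. By~(\ref{eq:moll}), $\|\tilde H\|_{H^r}\le CR^{\max\{0,(3N+5)/2-s\}}$.

All possible points $\boldsymbol\xi\mathbf x/\xi_0$ lie in a fixed compact subset of the open orthant. Multiply $\tilde H(\log\mathbf x)$ by a fixed smooth cut-off that equals $1$ on this set and has compact support in the open orthant. Applying~(\ref{eq:embed}) gives~(\ref{eq:deconv}) with $A=CR^{\max\{0,(3N+5)/2-s\}}$, and $(A/\varepsilon)^2$ has the stated order.
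\end{proof}

\begin{proof}[Proof of the upper bound in (ii)]
Under the probability measure weighted by $\xi_0$, the vector $\mathbf G=\log(\boldsymbol\xi/\xi_0)$ is Gaussian, with some mean $\mathbf m$. We use this measure, so that the average in~(\ref{eq:deconv}) is $\E\psi(e^{\mathbf v+\mathbf G})$.

By Jackson's theorem, there is a real polynomial $Q$ of degree at most $D=\lceil\varepsilon^{-1/s}\rceil$ with $|Q-H|\le C\varepsilon$ on $\log\K$. Being bounded on a box, it satisfies $|Q(\mathbf z)|\le C^D(1+|\mathbf z|)^D$ on $\mathbb C^N$. We invert the Gaussian average on polynomials, as in~\cite{LNS}. With $\mathbf G'$ an independent copy of $\mathbf G$, put
\[
\tilde Q(\mathbf v)=\E Q\big(\mathbf v-\mathbf m+\mathrm i(\mathbf G'-\mathbf m)\big).
\]
This polynomial is real, and $|\tilde Q(\mathbf z)|\le C^D(D+|\mathbf z|)^D$. The law of $(\mathbf G-\mathbf m)+\mathrm i(\mathbf G'-\mathbf m)$ is invariant under multiplication by complex numbers of modulus $1$, so $\E\tilde Q(\mathbf v+\mathbf G)=Q(\mathbf v)$.

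By Cauchy's estimates, the function $\chi(D^{-1}\log\mathbf x)\tilde Q(\log\mathbf x)$, extended by zero, has $H^r$-norm at most $e^{CD\log D}$. Apply~(\ref{eq:embed}) with $\rho=\sqrt Ne^D$. We obtain $\psi\in\mathcal R(A)$, with $A=e^{CD\log D}$, such that $|\psi(e^{\mathbf v})-\tilde Q(\mathbf v)|\le\varepsilon$ for $|\mathbf v|\le D$. Everywhere, $|\psi(e^{\mathbf v})|\le CAe^{|\mathbf v|}$.

For $\mathbf v\in\log\K$, the event $|\mathbf v+\mathbf G|>D$ has probability at most $Ce^{-cD^2}$. By the Cauchy--Schwarz inequality, it contributes at most $e^{CD\log D-cD^2}\le\varepsilon$ to the error. Thus~(\ref{eq:deconv}) holds, and $e^{CD\log D}$ perceptrons suffice.
\end{proof}

\begin{proof}[Proof of the upper bound in (iii)]
Put $x_0=1$. For each $i=0,\ldots,N$, the first layer has $m$ perceptrons with nominal input $x_i$. To imitate an input $\sum_{i=0}^N\omega_{j,i}x_i$, where $\omega_{j,0}=\theta_j$, the second-layer perceptron $j$ reads each copy of $x_i$ with nominal weight $\omega_{j,i}/(m\,\E(1/\xi))$. Its realized input is
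\begin{align}
\sum_{i=0}^N\omega_{j,i}\Xi_{j,i}x_i,\qquad
\Xi_{j,i}=\frac1m\sum_{l=1}^m\frac{\xi_{j,i,l}\,\xi_{i,l}}{\hat\kappa_{i,l}\,\E(1/\xi)} .
\label{eq:copies}
\end{align}
Each $\Xi_{j,i}$ is an average of $m$ independent, identically distributed variables with mean $1$ and finite moments. Hence $\E|\Xi_{j,i}-1|^{2q}\le C_qm^{-q}$ for every integer $q\ge1$. Lemma~\ref{lem:sample} applies with $\mathcal G$ generated by the first-layer errors.

Let $\K^+=\prod_i[a_i/3,3b_i]$. By~(\ref{eq:embed}) and~(\ref{eq:moll}), some $\psi\in\mathcal R(A)$ with $A=CR^{\max\{0,r-s\}}$ is within $C\varepsilon$ of the Lipschitz function $H(\log\mathbf x)$ on $\K^+$. Put $\delta=\max_i|\Xi_{1,i}-1|$. Then
\[
\max_{\mathbf x\in\K}\big|\Xi_{1,0}\psi(\boldsymbol\Xi_1\mathbf x/\Xi_{1,0})-h(\mathbf x)\big|\le C\varepsilon+C\delta+CA\,\delta\,\one_{\{\delta>1/2\}} .
\]
Take $m=\lceil\varepsilon^{-2}\rceil$. Since $A$ is polynomial in $1/\varepsilon$, a sufficiently high moment shows that the right-hand side has expectation at most $C\varepsilon$. The total number of perceptrons is $(N+1)m+C(A/\varepsilon)^2$ for each component, which has the stated order.
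\end{proof}

\noindent\textbf{Remark (trajectories)}. The upper bounds carry over to the dynamics, as in~\cite[Theorem A.1(ii)]{Dack}. Fix initial conditions and a target solution that stays in the interior of $\K$ on $[0,T]$. For each realization, the fast subsystem is a cascade with a globally attracting, linearly stable equilibrium. By Tikhonov's theorem and Gr\"onwall's inequality, on the event in~(\ref{eq:success}) and for small $\varepsilon$, the trajectory error is at most $C_T\varepsilon$ for all small $\mu$. For any $p'<p$, one deterministic $\mu$ therefore achieves this with probability at least $p'$.

\medskip
\noindent\textbf{Remark (fixed analytic targets)}. The proof of the bound $c\varepsilon^{-2}$ applies to any target that is not identically zero. An analytic target is a multiple of an element of $\mathcal F_s$ for every $s$, so (i) and (iii) give the matching upper bound. In the proof of (ii), analyticity allows $D=\lceil C\log(1/\varepsilon)\rceil$. This gives the bounds in Section~\ref{sec:examples}.

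\section{Appendix: Prescribed multi-stability}\label{app:multi}
Let $N=1$ and $\K=[a,b]$. Put $\Delta=\log(b/a)/(2n-1)$ and $x^{(k)}=ae^{k\Delta}$. We require that
\begin{align}
\PP\big((-1)^k\hat g_1(x^{(k)})>0\ \text{ for }k=0,\ldots,2n-1\big)\ge p .
\label{eq:signs}
\end{align}

\begin{theorem}[\textbf{Cost of prescribed multi-stability}]\label{thm:multi}
Let the errors be log-normal, and let $n$ be sufficiently large.
\begin{enumerate}
\item[\textbf{\emph{(i)}}] \textbf{One layer}. The least number $M$ of perceptrons achieving~$(\ref{eq:signs})$ satisfies $\log M\asymp n\log n$.
\item[\textbf{\emph{(ii)}}] \textbf{Two layers}. At most $Cn^2$ perceptrons are needed to achieve~$(\ref{eq:signs})$.
\item[\textbf{\emph{(iii)}}] \textbf{Any depth}. If $p>1/2$, then every RNCRN achieving~$(\ref{eq:signs})$ has at least $cn^2$ perceptrons.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(i) One layer}. The event in~(\ref{eq:signs}) forces $2n-1$ zeros, so Theorem~\ref{thm:zeros} gives the lower bound. For the upper bound, apply Theorem~\ref{thm:rates}(ii) with $s=1$ to the target $(c/n)\cos(\pi\Delta^{-1}\log(x_1/a))$, with $\varepsilon=c/(2n)$.

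\medskip\noindent\textbf{(ii) Two layers}. We use the reductions of Appendix~\ref{app:upper} and the first layer in~(\ref{eq:copies}), with $m=C_1n^2$ for a large integer $C_1$. The second layer has groups $l=0,\ldots,2n-1$, each of $C_1n$ perceptrons. Choose the nominal weights so that perceptron $j$ of group $l$ contributes
\[
\frac{(-B)^l}{C_1n\Delta}\,\zeta_j\Big(\Xi_{j,1}e^{\Delta/2}\frac{x_1}{x^{(l)}}-\Xi_{j,0}\Big)_+
\]
to $h=\hat g_1/x_1$, where $B\ge2$ is a constant. Put $D_j=(|\Xi_{j,0}-1|+|\Xi_{j,1}-1|)/\Delta$ and $t=k-l+1/2$. At $x^{(k)}$, the expression in brackets, divided by $\Delta$, is within $CD_j$ of $(e^{t\Delta}-1)/\Delta$. Moreover, $(e^{t\Delta}-1)/(t\Delta)\asymp1$. In particular, for $l=k+d$ with $d\ge1$, the positive part is at most $(CD_j-cd)_+$. There is a constant $\lambda=\lambda(B)>0$ with
\[
B^d(CD_j-cd)_+\le C2^{-d}D_je^{\lambda D_j}\quad\text{for all }d\ge1,
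\]
because the left-hand side vanishes unless $d\le CD_j/c$.

Let $S_l$ and $Q_l$ be the averages of $\zeta_j$ and of $\zeta_jD_je^{\lambda D_j}$ over group $l$. Suppose that $1/2\le S_l\le2$ and $Q_l\le\delta\le1$ for all $l$. Separating the groups $l=k$, $l<k$ and $l>k$ gives
\[
(-B)^{-k}h(x^{(k)})\ge c-C\delta-C\sum_{d\ge1}dB^{-d},
\]
with $c,C$ independent of $B$ and $\delta$. Fix $B$ large and $\delta$ small, so that this is positive. It remains to show that these conditions on $S_l,Q_l$ hold with probability arbitrarily close to $1$, when first $C_1$ and then $n$ are large.

By Chebyshev's inequality, the conditions on the $S_l$ fail with total probability at most $C/C_1$. The summands in~(\ref{eq:copies}) are log-normal. Truncating them at $\sqrt n$ changes their mean, and the relevant probabilities, by $O(n^{-q})$ for every $q$. Bernstein's inequality then gives
\[
\PP(D_j>t)\le4e^{-cC_1t^2}+O(n^{-q})\qquad\text{for }0\le t\le\log n .
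\]
Take $q>2\lambda+3$. With probability tending to $1$, all $D_j\le\log n$. We may therefore replace the terms of $Q_l$ by $Y_j=\zeta_jD_je^{\lambda D_j}\one_{\{D_j\le\log n\}}$. Integrating the tail bound shows that $\E Y_j^2$ is arbitrarily small when $C_1$ and then $n$ are large.

Given the first-layer errors $\mathcal G$, the $Y_j$ are independent and identically distributed. By Markov's inequality, $\E[Y_j^2\mid\mathcal G]\le\delta^2/4$ with probability arbitrarily close to $1$. On this event, Chebyshev's inequality shows that each group average exceeds $\delta$ with conditional probability at most $1/(C_1n)$. A union bound over the $2n$ groups completes the argument. The network has $4C_1n^2$ perceptrons.

\medskip\noindent\textbf{(iii) Any depth}. The function $h=\hat g_1/x_1$ depends on $x_1$ only through $\hat\beta_1/x_1$ and the first-layer products $\hat\omega_{j,1}x_1$. Replacing $x^{(0)}$ by $x^{(1)}$ is therefore the same as shifting at most $M+1$ independent normal variables of variance $\eta^2$ by $\pm\Delta$. By~(\ref{eq:signs}) and Pinsker's inequality,
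\[
2p-1\le\PP\big(h(x^{(0)})>0\big)-\PP\big(h(x^{(1)})>0\big)\le\frac{\Delta\sqrt{M+1}}{2\eta}.
\]
Hence $M\ge cn^2$.
\end{proof}

\noindent\textbf{Remark (stability in the full system)}. Write $h=\sum_j\xi_jZ_j$, where the $\xi_j$ are the errors in the output coefficients and $Z_1$ is nowhere zero. A multiple zero makes $-\xi_1$ a critical value of $\sum_{j\ne1}\xi_jZ_j/Z_1$, which has probability zero by Sard's theorem. On the event in~(\ref{eq:signs}), each of the $n$ intervals $(x^{(2k)},x^{(2k+1)})$ therefore almost surely contains a zero with $\hat g_1'<0$. Since the fast subsystem is linearly stable, this zero gives a linearly stable equilibrium of the full system for small $\mu$. In particular, part (i) shows that the order in Theorem~\ref{thm:zeros} is attained, even by stable equilibria alone.

\end{document}
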